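\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Line routing of distance-limited drones from depots with limited stock: hardness and an approximation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Line routing from depots with limited stock}
\institute{}
\maketitle

\begin{abstract}
A segment (barrier) and several depots are given in the plane. A drone leaves its depot, flies along a part of the barrier and comes back, and this path may not be longer than the drone's range. If the drones are identical and can be distributed among the depots freely, some optimal cover follows the order of the depots. We study the case in which every depot has its own limited stock of drones. Here that order is lost, and the complexity of the problem has been open.

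We prove that deciding whether a cover exists is strongly NP-hard, even for identical drones and one drone per depot. A slightly larger range makes the problem tractable. Whenever a cover exists, our algorithm finds one that respects all bounds on the numbers of drones, and exceeds the ranges and the optimal total length by a factor of at most $1+\eps$. Its running time is $2^{O(\eps^{-3/8}\log^3(\rho/\eps))}$ times a polynomial in the input length, where $\rho$ is the ratio of the largest range to the smallest. Thus minimizing the common range of identical drones has an efficient approximation scheme, but no FPTAS unless P${}={}$NP. For drones of different ranges with $\rho\le1/\eps$, the exponent $3/8$ is optimal under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}
A pipeline or a border that has to be inspected is commonly modelled by a line segment, called the \emph{barrier}. The devices that inspect it have limited energy, and three objectives are usually considered: the number of devices (MinNum), their total path length (MinSum), and their longest path (MinMax). Much of the literature concerns sensors that move once and then cover a disk; see \cite{Czyzowicz,Dobrev} for algorithms and NP-hardness results. We consider \emph{drones}, which cover only the points that they fly through and must return to their depots.

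For one depot and several collinear segments, Bereg et al.\ \cite{Bereg} solve MinNum and MinSum. D\'iaz-B\'a\~nez et al.\ \cite{Diaz} show that dividing such flights between two drones so as to minimize the makespan is NP-hard. Erzin and Shadrina consider one barrier, many depots and identical drones, whose number is either unlimited \cite{ErShad24} or bounded in total \cite{ErShad25,ErShad25b}. In that model any depot may receive any share of the drones. Consequently, there is an optimal \emph{order-preserving} cover, in which the depots serve consecutive parts of the barrier from left to right. The dynamic programs of \cite{ErShad25} rest on this property.

In the original problem of Erzin and Plotnikov \cite{ErPlot20} the drones are already placed, one in each depot. They found structural properties of the solutions and solved special cases by dynamic programming. As \cite{ErShad25} points out, an optimal order-preserving cover need not exist in this problem. To our knowledge, its complexity has remained open and no approximation scheme was known.

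\subsection{Our Contribution}
We allow each depot its own stock and range, and we keep the bound on the total number of drones. This includes both the model of \cite{ErShad25} and the case of one drone per depot. The metric is Euclidean, and a drone may join and leave the barrier at arbitrary real points. Let $\rho$ be the ratio of the largest range to the smallest. We obtain three results.
\begin{itemize}
\item If the ranges may be exceeded by a factor $1+\eps$, MinSum can be solved within a factor $1+\eps$ in time $2^{O(\eps^{-3/8}\log^3(\rho/\eps))}$ times a polynomial (Theorem~\ref{t1}). No extra drone is used. For identical drones this gives an efficient polynomial-time approximation scheme for MinMax.
\item The extra range cannot be avoided unless P${}={}$NP. Deciding whether a cover exists is strongly NP-hard for identical drones, one in each depot, and MinMax has no FPTAS unless P${}={}$NP (Theorem~\ref{t2}).
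\item Under the Exponential Time Hypothesis (ETH), the exponent $3/8$ cannot be lowered for instances with $\rho\le1/\eps$ (Theorem~\ref{t3}). This lower bound uses drones of different ranges.
\end{itemize}

The main step is a substitute for order preservation. A left-to-right dynamic program has to remember which of the drones that reach the current point are already used, and this set can be complicated. We show that an optimal cover can be cut recursively at points where, for drones that reach a long part of the line, a fixed rule predicts the side on which they fly, with few exceptions (Lemma~\ref{l:cut}). The other drones are sent through a small set of portals. The costs of these two devices balance at $\eps^{-3/8}$.

Several ingredients have known origins. Splitting an instance at an extremal job is familiar from scheduling \cite{Baptiste}. Portals are due to Arora \cite{Arora}, and their spacing of order $\sqrt\eps$ also appears in Steiner spanners \cite{LeSolomon}. The passage from a relaxed constraint to MinMax is the dual approximation of \cite{HS}. The lower bound uses a standard hard orientation problem (cf.\ \cite{EKS}), two-phase hypercube routing \cite{VB}, and pairs consisting of a long and a short job, as in \cite{Elffers}.

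Section 2 states the problem. Section 3 describes and analyses the algorithm, Section 4 proves the two lower bounds, and Section 5 lists what remains open.

\section{Problem Formulation}
The barrier is the segment $[0,L]$ of the horizontal axis. Depot $i=1,\ldots,m$ is located at $d_i=(x_i,y_i)$, $y_i\ge0$, and holds $c_i\ge1$ drones of range $q_i>0$. At most $n$ drones may be used. The data are rational and written in binary, and $|\mathcal I|$ denotes the input length. Put $q_0=\min_i q_i$ and $\rho=\max_i q_i/q_0$. The drones are \emph{identical} if $\rho=1$.

Let $r_i(t)$ be the distance from $d_i$ to $(t,0)$. A shortest closed path through $d_i$ and the points $a\le b$ of the axis is a triangle, and it covers all of $I=[a,b]$. We therefore define a \emph{flight} as a pair $(i,I)$. It \emph{starts} at $a$, and its length is
\[
 \tau_i(I)=r_i(a)+r_i(b)+|I|.
\]

\begin{definition}
A \emph{cover} is a family of at most $n$ flights, at most $c_i$ of them from depot $i$, whose segments cover the barrier and which satisfy $\tau_i(I)\le q_i$. In a \emph{$(1+\eps)$-cover} the last condition is replaced by $\tau_i(I)\le(1+\eps)q_i$. The \emph{cost} is the total length of the flights.
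\end{definition}

\noindent\textbf{\underline{Problem MinSum.} Find a cover of minimum cost.}\smallskip

We denote this cost by $\OPT$, with $\OPT=+\infty$ if there is no cover. MinNum asks for a cover with the fewest flights. MinMax asks for the least common range $q_1=\ldots=q_m$ for which a cover exists.

The triangle inequality gives the following properties.
\begin{itemize}
\item[(P1)] $\tau_i(I)\ge2|I|$, and $\tau_i(I)\ge2r_i(t)$ for all $t\in I$.
\item[(P2)] If $I\subseteq I'$, then $\tau_i(I)\le\tau_i(I')\le\tau_i(I)+2(|I'|-|I|)$.
\item[(P3)] Moving a depot by a distance $\delta$ changes $\tau_i(I)$ by at most $2\delta$.
\end{itemize}
Define the \emph{slack} $\sigma_i(t)=q_i-2r_i(t)$, and put $\sigma_i([a,b])=(\sigma_i(a)+\sigma_i(b))/2$. Then
\begin{equation}\label{e:slack}
 \tau_i(I)=q_i+|I|-\sigma_i(I),
\end{equation}
so a flight is within range if and only if $|I|\le\sigma_i(I)$. By (P1), such a segment lies in the \emph{window}
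\[
 W_i=[A_i,B_i]=[x_i-w_i,\,x_i+w_i],\qquad w_i=\sqrt{q_i^2/4-y_i^2}.
\]
We delete the depots that cannot reach the barrier.

\section{Algorithm}
\begin{theorem}\label{t1}
There is a deterministic algorithm that, given an instance and $\eps\in(0,1/2]$, either correctly reports that no cover exists or returns a $(1+\eps)$-cover of cost at most $(1+\eps)\OPT$. Its running time is
\[
 2^{O(\eps^{-3/8}\log^3(\rho/\eps))}\,|\mathcal I|^{O(1)}.
\]
\end{theorem}

It suffices to prove this with $1+O(\eps)$ in place of $1+\eps$, when $\eps$ is a negative power of $2^8$. Put $\theta=\eps^{3/8}\le1/8$. Throughout this section, $K$ is a sufficiently large absolute constant. For a flight $j$ we write $I_j$ for its segment, and $q_j,\tau_j,\sigma_j,W_j$ for the data of its depot.

Take an optimal cover with the fewest flights, and trim its segments so that they partition the barrier. By (P2) it stays optimal, and all its segments have positive length. Call such a cover \emph{reduced}. The same definition and the next lemma apply when we optimize over covers with integer endpoints only.

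\begin{lemma}\label{l:red}
If $j$ and $k$ are neighbouring flights of a reduced cover, then
\begin{equation}\label{e:red}
 \tau_j(I_j)+2|I_k|>q_j.
\end{equation}
A reduced cover of cost $c$ has at most $\max\{1,3c/q_0\}$ flights.
\end{lemma}
\begin{proof}
If (\ref{e:red}) fails, drone $j$ can take over $I_k$. By (P1) and (P2) this saves a flight without increasing the cost, which is impossible. Now (\ref{e:red}) and (P1) give $q_0<\tau_j(I_j)+\tau_k(I_k)$. Sum this over all $j$, with one neighbour $k$ for each. Every flight is counted at most three times. \qed
\end{proof}

\subsection{Rounding}
If $L>\sum_iq_i$, the windows do not cover the barrier, and we stop. Suppose that $L\le\eps q_0$. Extending any flight of a reduced cover to the whole barrier gives a single flight of length at most $\OPT$ and at most $1+2\eps$ times its range. So in this case we just examine the $m$ flights $(i,[0,L])$.

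Otherwise, take $L/\lceil L/(\eps^2q_0)\rceil$ as the unit of length. Then $L$ is an integer, $L\ge1/\eps$, and $\eps^{-2}\le q_0\le2\eps^{-2}$. Move every depot to a nearest integer point and replace $q_i$ by $\lceil q_i\rceil+4$. Merge depots with the same position and range into one \emph{type}, adding their stocks. Before and after this change, Lemma~\ref{l:red} shows that a reduced cover of cost $c$ has at most $3\eps c$ flights.

Suppose that the original instance has a cover. Round the endpoints of a reduced one to the nearest integers. Together with the move of its depot, this lengthens a flight by at most 4. Hence the rounded instance has a cover with integer endpoints of cost at most $(1+12\eps)\OPT$. Let $C^*$ be a reduced cover among those with integer endpoints. It is used only in the analysis.

From now on the notation refers to the rounded instance. Put
\[
 R=\max_iq_i=O(\rho/\eps^2),\qquad \Lambda=\log_2R.
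\]
Note that $R\ge1/\theta$ and $L\le mR$. Translate the instance so that the barrier is $[R^2,R^2+L]$, and let $2^H$ be the least power of two above $L+2R^2$. For an integer $u$, \emph{cell} $u$ is the interval $[u,u+1)$. Only $O(R^3)$ types have a window that meets a given cell.

A type, its drones and its flights are \emph{wide} if $w_i\ge\theta q_i$, and \emph{narrow} otherwise.

\subsection{Wide drones}
For a flight $k$ of $C^*$ put $s_k=\sigma_k(I_k)$, so that $1\le|I_k|\le s_k\le R$. Its \emph{halo} $E_k$ is the segment $I_k$ extended by $s_k/\theta$ on both sides. All halos and windows lie in $[0,2^H)$.

\begin{lemma}\label{l:ply}
Every point lies in $O(\Lambda/\theta)$ halos.
\end{lemma}
\begin{proof}
We may assume that $C^*$ has at least two flights. Fix a point $z$ and a power of two $s$. Consider a flight $j$ with $z\in E_j$ and $s\le s_j<2s$, and a neighbour $k$. By (\ref{e:slack}) and (\ref{e:red}), $s_j<|I_j|+2|I_k|$. So one of $I_j,I_k$ is longer than $s/3$, and we charge $j$ to it. That segment comes within $O(s/\theta)$ of $z$. The segments of $C^*$ do not overlap, so only $O(1/\theta)$ of them can be charged, each at most three times. There are $O(\Lambda)$ values of $s$. \qed
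\end{proof}

\begin{lemma}\label{l:order}
The wide flights of $C^*$ can be numbered $1,2,\ldots$ so that $E_k\subseteq W_j$ implies $k<j$. In particular, $E_j$ contains $A_j$ or $B_j$.
\end{lemma}
\begin{proof}
Let $j$ be wide, and let $t\in W_j$ be at distance $\delta$ from the nearer end of $W_j$. Then
\[
 \sigma_j(t)=\frac{4\,(w_j^2-(t-x_j)^2)}{q_j+2r_j(t)}\ge\frac{2w_j\delta}{q_j}\ge2\theta\delta .
\]
Thus $E_k\subseteq W_j$ implies $\sigma_j(I_k)\ge2s_k>s_k\ge|I_k|$. Draw an arc from $j$ to $k$ in this case. If there were a directed cycle or a loop, each drone on it could take the segment of its successor. By (\ref{e:slack}), the new flights would be within range and the cost would strictly decrease. So the digraph is acyclic, which gives the numbering. Finally, $E_j$ meets $W_j$ and is not contained in it. \qed
\end{proof}

A \emph{block} is an interval $[a2^h,(a+1)2^h)\subseteq[0,2^H)$ with integers $a,h\ge0$. Any two blocks are nested or disjoint. For a wide flight $j$, let $V_j$ be the smallest block containing $E_j$. Since $|E_j|>1$, the halo $E_j$ contains the midpoint of $V_j$. For a block $V$, let $\beta(V)$ be the largest number of a wide flight whose halo lies in $V$, or 0 if there is none. Lemma~\ref{l:order} gives
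\begin{equation}\label{e:beta}
 V\subseteq W_j\ \Longrightarrow\ \beta(V)<j.
\end{equation}

The next two definitions do not refer to $C^*$, so the algorithm can use them.

\begin{definition}\label{d:cut}
A \emph{cut} is a pair $(u,V)$, where $V$ is a block containing cell $u$. A wide type $i$ is \emph{right} of the cut if $A_i\ge u$, and \emph{left} of it if $B_i<u+1$. In the remaining case, look for the smallest block $U\subseteq V$ that contains cell $u$ and an end of $W_i$. The type is \emph{right} of the cut if $A_i\in U$, \emph{left} of it if $B_i\in U$, and \emph{above} it if there is no such block.
\end{definition}

The alternatives are exclusive. Indeed, a wide window is longer than 1, and in the remaining case the ends of $W_i$ lie on opposite sides of cell $u$, so only one of them is in $U$. If the type is above the cut, then $V\subseteq W_i$. For example, for the cut $(21,[16,32))$ the windows $[19,28]$, $[17,23]$ and $[10,40]$ are right, left and above, respectively.

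We add two \emph{outer} cuts at cells $-1$ and $2^H$. Every wide type is right of the first and left of the second.

\begin{definition}
A \emph{zone} $Z$ is a pair of cuts at cells $u<u'$. Its \emph{span} is $J=[u+1,u')$. The set $D(Z)$ consists of the wide types that are right of the first cut and left of the second, and of the narrow types with $W_i\subseteq J$. A cut $(u'',V'')$ with $V''\subseteq J$ \emph{splits} $Z$ into a zone $Z_1$ between $u$ and $u''$ and a zone $Z_2$ between $u''$ and $u'$.
\end{definition}

\begin{lemma}\label{l:nest}
$D(Z_1)$ and $D(Z_2)$ are disjoint subsets of $D(Z)$.
\end{lemma}
\begin{proof}
This is clear for narrow types. A wide type is not both left and right of the new cut. If it is right of it, then $A_i\ge\min V''\ge u+1$, so it is also right of the cut at $u$. If it is left of it, then $B_i<\sup V''\le u'$, so it is also left of the cut at $u'$. \qed
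\end{proof}

We now build a tree of zones from $C^*$. The root $Z_0$ is bounded by the outer cuts. If a zone has a nonempty span $J$, choose a block $V''\subseteq J$ with the largest $\beta$. Descend from $V''$ to a cell $u''$, always entering a half with the larger value of $\beta$ (ties are broken arbitrarily). Split the zone by $(u'',V'')$ and continue with both parts. Call a wide flight \emph{exceptional} for $Z$ if exactly one of the following holds: it starts in $J$; its type is in $D(Z)$.

\begin{lemma}\label{l:cut}
Every zone of the tree has $O(\Lambda^2/\theta)$ exceptional flights. The window of each of them meets cell $u$ or cell $u'$.
\end{lemma}
\begin{proof}
Consider a cut $(u,V)$ chosen in the construction, and a wide flight $j$ such that $V_j$ does not contain cell $u$. Then $E_j$ lies on one side of that cell. We claim that if the type of $j$ is right (left) of the cut, then $E_j$ lies to the right (left) of the cell.

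We treat the first case; the second is symmetric. If $A_j\ge u$, the claim follows from $I_j\subseteq W_j$. Otherwise, let $U$ be as in Definition~\ref{d:cut}. Let $U_1$ be its half containing cell $u$, and $U_2$ the other half. Then $A_j\in U_2$ and $U_1\subseteq W_j$. The descent entered $U_1$, so (\ref{e:beta}) gives
\[
 \beta(U_2)\le\beta(U_1)<j.
\]
If $A_j\in E_j$, then the block $V_j$ meets $U_2$ and avoids cell $u$. Hence $V_j\subseteq U_2$ and $\beta(U_2)\ge j$, a contradiction. By Lemma~\ref{l:order}, $B_j\in E_j$, and the claim follows.

Now let $Z$ be a zone of the tree, and suppose that $V_j$ contains neither cell $u$ nor cell $u'$. If the type of $j$ is in $D(Z)$, the claim shows that $j$ starts in $J$. Conversely, let $j$ start in $J$, so that $V_j\subseteq J$. The block $V$ of a cut of $Z$ that is not outer maximized $\beta$ in a span containing $J$. Therefore $\beta(V)\ge\beta(V_j)\ge j$, and by (\ref{e:beta}) the type of $j$ is not above that cut. By the claim, it must be right of the first cut and left of the second. So $j$ is not exceptional.

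A flight whose window meets neither of the two cells is not exceptional either, by Definition~\ref{d:cut}. Thus, for an exceptional flight $j$, the block $V_j$ contains cell $u$ or $u'$. Its midpoint lies in $E_j$, and hence within $1+R+R/\theta\le3R^2$ of $u$ or $u'$. There are $O(\Lambda)$ such blocks of length at most $R^2$. There are only $O(1)$ longer ones, because their midpoints are distinct multiples of a power of two exceeding $R^2/2$. Apply Lemma~\ref{l:ply} to each of these $O(\Lambda)$ midpoints. \qed
\end{proof}

\subsection{Narrow drones}
Many narrow drones may cross a cut, but they can be described by few kinds of substitutes. A \emph{virtual drone} is a pair $(p,q')$ consisting of a point $p$ (a portal) and a range $q'$. We define $r_p$ and $\tau_p$ as for a depot at $p$. Let $\mathcal P(u)$ be the set of virtual drones $((z,P),q')$ in which $P\in[1,R]$ is a power of two and
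\[
 z\in\sqrt\eps P\,\mathbb Z,\quad |z-u|\le K\theta P,\qquad
 q'\in\eps P\,\mathbb Z,\quad 2P\le q'\le(2+K\theta^2)P .
\]
Since $\theta^4=\eps^{3/2}$, we have
\begin{equation}\label{e:portals}
 |\mathcal P(u)|=O\Bigl(\Lambda\cdot\frac{\theta}{\sqrt\eps}\cdot\frac{\theta^2}{\eps}\Bigr)=O(\Lambda/\theta).
\end{equation}

\begin{lemma}\label{l:portal}
For every narrow flight $(i,I)$ of $C^*$ there is a virtual drone $(p,q')$ with
\[
 \tau_p(I)\le q',\qquad 2|d_i-p|+q'\le(1+K\eps)\,\tau_i(I),
\]
which belongs to $\mathcal P(u)$ for every cell $u$ that meets $W_i$.
\end{lemma}
\begin{proof}
Let $P$ be the power of two in $(q_i/8,q_i/4]$. Since $w_i<q_i/8$, we have $y_i\ge0.48q_i$ and $y_i-P\ge P/2$. Moreover, $|I|\le q_i-2y_i\le4w_i^2/q_i=O(\theta^2P)$. Let $I=[a,b]$ have midpoint $c$. We use that the second derivative of $t\mapsto\sqrt{t^2+y^2}$ lies in $[0,1/y]$.

The function $\phi(z)=|d_i-(z,P)|+|(z,P)-(c,0)|$ attains its minimum $r_i(c)$ at a point between $x_i$ and $c$, which lies in $W_i$. Also $\phi''\le3/P$. Let $z$ be a multiple of $\sqrt\eps P$ nearest to that point, and put $p=(z,P)$. Then $\phi(z)\le r_i(c)+\eps P$. Furthermore,
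\[
 r_p(a)+r_p(b)\le2r_p(c)+\frac{|I|^2}{4P},\qquad 2r_i(c)\le r_i(a)+r_i(b).
\]
As $\theta^4\le\eps$, it follows that $2|d_i-p|+\tau_p(I)\le\tau_i(I)+O(\eps P)$. Let $q'$ be $\tau_p(I)$ rounded up to a multiple of $\eps P$. The required inequalities follow from $P\le y_i\le\tau_i(I)$.

Finally, $\sqrt\eps\le\theta$ and $\theta P\ge1$. So $z$ is within $O(\theta P)$ of $a$, of $b$, and of every cell that meets $W_i$. In particular, $2P\le q'\le2P+O(\theta^2P)$. \qed
\end{proof}

\subsection{Algorithm $A_\eps$}
A \emph{fleet} is a multiset of real drones (specified by their types) and virtual drones. A real drone of type $i$ may be \emph{exchanged} for a virtual drone $(p,q')$ if
\[
 2|d_i-p|+q'\le(1+K\eps)q_i .
\]
The price of this exchange is $\lceil2|d_i-p|\rceil$. Virtual drones cannot be exchanged. Let $T(F,F')$ be the least total price of exchanges after which the fleet $F$ contains $F'$, or $+\infty$ if this is impossible. Computing $T$ is a transportation problem with integer data.

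A fleet is \emph{admissible} for a zone $Z$ between cells $u$ and $u'$ if it is obtained from the whole stock of the types in $D(Z)$ by
\begin{itemize}
\item adding or removing at most $K\Lambda^2/\theta$ real drones whose windows meet cell $u$ or cell $u'$, and
\item adding at most $KR$ virtual drones from $\mathcal P(u)\cup\mathcal P(u')$, with repetitions allowed.
\end{itemize}
By (\ref{e:portals}), the number of admissible fleets of a zone is at most
\begin{equation}\label{e:count}
 R^{O(\Lambda^2/\theta)}\cdot(KR+1)^{O(\Lambda/\theta)}=2^{O(\Lambda^3/\theta)} .
\end{equation}
The algorithm computes a price $S(Z,F,a,b,N)$ for covering $[a,b]$ by $N$ flights of the fleet $F$. Here $Z$ is any zone, $F$ is admissible for $Z$, $a\le b$ are integer points of the barrier, and $0\le N\le L$.

\medskip\noindent\textbf{Forward recursion.}
Process the zones in order of increasing span. For an empty span, $S=0$ if $a=b$ and $N=0$, and $S=+\infty$ otherwise. For a nonempty span,
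\begin{equation}\label{e:dp}
\begin{split}
 S(Z,F,a,b,N)=\min\{\,&T(F,F_0+F_1+F_2)+f_0\\
 &+S(Z_1,F_1,a,a',N_1)+S(Z_2,F_2,b',b,N_2)\,\}.
\end{split}
\end{equation}
The minimum is over all splits of $Z$ into $Z_1$ and $Z_2$, their admissible fleets $F_1$ and $F_2$, integers $a\le a'\le b'\le b$, and $F_0,N_1,N_2$ with $N_1+N_2+|F_0|=N$. If $a'=b'$, then $F_0$ is empty and $f_0=0$. Otherwise $F_0$ is one drone, real or from $\mathcal P(u'')$, whose flight over $[a',b']$ has a length $\tau$ within its range, and $f_0=\lceil\tau\rceil+2$. Here $u''$ is the cell of the splitting cut.

\medskip\noindent\textbf{Backward recursion.}
Let $S^*$ be the minimum of $S(Z_0,F,R^2,R^2+L,N)$ over $N\le\min\{n,L\}$, where $F$ is the whole stock. If $S^*=+\infty$, report that there is no cover. Otherwise, recover the flights and exchanges from the minimizers in (\ref{e:dp}). Give the segment of each virtual drone to the real drone that was exchanged for it, and return the drones to their original depots.

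\begin{proof}[of Theorem~\ref{t1}]
Suppose that $S^*$ is finite. By induction on (\ref{e:dp}), the recovered flights cover the barrier and use at most $n$ distinct drones of the stock. By (P3), the price of an exchange pays for flying from the depot instead of the portal, and the term $+2$ pays for undoing the rounding of the depot. So the cost is at most $S^*$. A drone of original range $q\ge\eps^{-2}$ flies at most $(1+K\eps)(q+5)+2=(1+O(\eps))q$.

Now suppose that a cover exists. We show that $S^*\le(1+O(\eps))\OPT$. Fix a virtual drone for each narrow flight of $C^*$ by Lemma~\ref{l:portal}. For a zone $Z$ of the tree built from $C^*$, let $F(Z)$ consist of
\begin{itemize}
\item the drones of the types in $D(Z)$ that $C^*$ does not use;
\item the real drone of each flight starting in $J$ that is wide or has its type in $D(Z)$;
\item the virtual drone of every other flight starting in $J$.
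\end{itemize}
A narrow flight with its type in $D(Z)$ starts in $J$. Hence the real part of $F(Z)$ differs from the stock of $D(Z)$ only by the drones of exceptional flights. A flight of the third group has a window that meets cell $u$ or $u'$. There are $O(R)$ such flights, since their segments have length at least 1. By Lemmas~\ref{l:cut} and~\ref{l:portal}, $F(Z)$ is admissible. Also, $F(Z_0)$ is the whole stock.

The flights starting in $J$ are consecutive. They consist of those starting in the span of $Z_1$, at most one starting at $u''$, and those starting in the span of $Z_2$. Use this division in (\ref{e:dp}), with $F_1=F(Z_1)$ and $F_2=F(Z_2)$. If a flight starts at $u''$, let $F_0$ be its real drone if it is wide, and its virtual drone otherwise. By Lemma~\ref{l:nest}, $F(Z)$ contains $F_0+F_1+F_2$ after some narrow drones are exchanged for their own virtual drones. Over the whole tree, each narrow flight causes exactly one exchange. So a flight of $C^*$ of length $\tau$ is charged at most $(1+K\eps)\tau+4$. The number of flights of $C^*$ is at most $3\eps$ times its cost, and the bound on $S^*$ follows.

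The numbers of zones, types, virtual drones and triples $(a,b,N)$ are polynomial in $m$ and $R$. Each comparison of lengths involves a constant number of square roots and can be made exactly in polynomial time. By (\ref{e:count}), the running time is $2^{O(\Lambda^3/\theta)}|\mathcal I|^{O(1)}$, and $\Lambda=O(\log(\rho/\eps))$. \qed
\end{proof}

\begin{corollary}
For identical drones, MinMax can be approximated within a factor $1+\eps$ in time $2^{O(\eps^{-3/8}\log^3(1/\eps))}|\mathcal I|^{O(1)}$. For arbitrary ranges, if a cover exists, a $(1+\eps)$-cover with no more flights than the MinNum optimum can be found within the time bound of Theorem~\ref{t1}.
\end{corollary}
\begin{proof}
The MinMax optimum $q^*$ lies between $2L/n$ and $\tau_1([0,L])$. Bisect over the values $q=(L/n)(1+\eps)^h$, $h=0,1,\ldots$, to find a value $q$ at which the algorithm returns a solution while $q/(1+\eps)$ is known to be infeasible. The longest flight is then at most $(1+\eps)^2q^*$, and we rescale $\eps$. For MinNum, bisect over the bound $n$. \qed
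\end{proof}

\section{Lower Bounds}
In this section every depot holds one drone and $n=m$. Auxiliary notation is local to each subsection.

\subsection{Identical drones}
\begin{theorem}\label{t2}
Deciding whether a cover exists is strongly NP-hard for identical drones, one drone per depot and distinct depot abscissas. Unless P${}={}$NP, MinMax has no FPTAS in this case.
\end{theorem}
\begin{proof}
We reduce from 3-Partition, which is strongly NP-complete \cite{GJ}. Positive integers $a_1,\ldots,a_{3k}$ with sum $kB$ are to be divided into $k$ groups of sum $B$. Put
\[
 T=100kB,\quad \eta=T^{-5},\quad \gamma=\eta/10,\quad g=\gamma/T,\quad M=g/\gamma^2=10T^4 .
\]
The barrier consists of $k$ \emph{bins} of length $B\eta$, separated by $k-1$ \emph{dividers} of length $g$. Thus $g\le L\le T^{-4}$. All ranges equal 2. A drone of \emph{size} $p\le1$ at abscissa $x$ has its depot at $(x,1-p/2)$. Its slack satisfies
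\[
 p-2(t-x)^2\le\sigma(t)\le p .
\]
For each $a_i$, place an \emph{item} drone of size $a_i\eta+2L^2$ at abscissa 0. At the midpoint of each divider, place $M$ drones of size $\gamma^2+2g^2$.

An item drone can cover any part of the barrier of length $a_i\eta$. A divider drone can cover any part of its divider of length $\gamma^2$. So a partition yields a cover.

Conversely, suppose that there is a cover with the larger range $2+g^2$. A drone of size $p$ covers a length of at most $p+g^2$. The nominal lengths $a_i\eta$ and $\gamma^2$ sum to $L$. The total excess over them is at most $9kL^2<g/2$ for the items, and at most $3kMg^2=3kg/T^2<g/2$ for the dividers. Hence the barrier cannot be covered if the drones of any one divider are removed. So each divider has a point that is covered only by its own drones.

The window of a divider drone now has half-length at most $\sqrt{\gamma^2+4g^2}\le2\gamma$. The $k-1$ points just found cut the barrier into $k$ parts, and no item flight crosses them. Each part contains an interval of length at least $B\eta-4\gamma$ that no divider drone reaches. The items in that part therefore satisfy $\eta\sum a_i+g/2\ge(B-0.4)\eta$, that is, $\sum a_i\ge B$. All $k$ sums must then equal $B$.

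Finally, shift the $j$th depot to the right by $jg^2/(8m)$, which makes the abscissas distinct. By (P3), a yes-instance has a cover with range $2+g^2/4$, and a no-instance has none with range $2+3g^2/4$. All numbers have a common denominator polynomial in $T$, and the gap is inverse polynomial in $T$. Both statements follow. \qed
\end{proof}

\subsection{The exponent $3/8$}
We use the following consequence of ETH \cite{IPZ}: 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$.

\begin{theorem}\label{t3}
Assume ETH. Consider instances with one drone per depot and ranges that may differ, with $\rho\le1/\eps$. No algorithm, given such an instance and $\eps$, distinguishes instances that have a cover from those that have no $(1+\eps)$-cover in time
\[
 2^{o(\eps^{-3/8}/\log^3(1/\eps))}\,|\mathcal I|^{O(1)} .
\]
\end{theorem}

The proof takes the rest of this section.

\medskip\noindent\textbf{An orientation problem.}
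A graph with degrees between 1 and 3 has edge weights $\omega_e\in\{1,2\}$ and vertex demands $b_v\in\{0,1,2\}$. Each edge must be given to one of its ends so that every vertex receives at least its demand.

Take a formula with at most three literals per clause. Replacing each variable by a cycle of equivalent copies, we may assume that every literal occurs at most twice. Create a vertex for each literal, with demand equal to its number of occurrences, and a vertex of demand 1 for each clause. Join opposite literals by an edge of weight 2, and join each clause to its literals by edges of weight 1. A literal can give edges to its clauses exactly when it receives the edge of weight 2. So the demands can be met if and only if the formula is satisfiable. Under ETH, the problem on $n_0$ vertices therefore has no $2^{o(n_0)}$-time algorithm.

The answer does not change if an edge $e$ is replaced by a path whose edges have weight $\omega_e$ and whose inner vertices have demand $\omega_e$. Indeed, such a path can spare exactly one edge, at either end.

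\medskip\noindent\textbf{Layout.}
Let $M=2^k$ be the least power of two with $M^3\ge n_0$. We may assume that $k$ is large. Label the vertices by $0,\ldots,M-1$, using each label at most $M^2$ times, and direct the edges arbitrarily. For each ordered pair $(x,y)$ of labels, distribute the edges from $x$ to $y$ as evenly as possible among $M$ intermediate labels $z$. Each pair $(x,z)$, and each pair $(z,y)$, then receives at most $3M^2/M+M=4M$ edges.

Replace every edge by a path of $2k$ edges. Label its vertices by changing $x$ into $z$, and then $z$ into $y$, one binary digit at a time in a fixed order. A given label at a given position of the first half arises from $M$ pairs $(x,z)$, and likewise for the second half. So it occurs at that position on at most $4M^2$ paths. Vertices in even positions, including the original ones, are \emph{left} vertices, and the others are \emph{right} vertices. A \emph{site} is the set of vertices with a given side and label. It has at most $5kM^2$ elements.

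Every edge $e$ of the new graph joins a left site $x$ to a right site $y$, where $y-x\in\{0,\pm1,\pm2,\pm4,\ldots,\pm2^{k-1}\}$. Number these differences from 1 to $2k+1$, and let $\pi_e$ be the number of $y-x$. Give the edges between each pair of sites distinct levels $\lambda_e\in\{1,\ldots,15kM^2\}$. Let $\prec$ be the lexicographic order of the edges by $(\pi_e,\lambda_e)$, with ties broken arbitrarily.

The \emph{centre} of left site $x$ is $-1-x/M$, and that of right site $y$ is $1+y/M$. If $v$ is the $j$th vertex of a site, let $t_v$ be the centre plus $j/(500kM^3)$. Thus $t_v$ is within $1/(100M)$ of the centre.

\begin{lemma}\label{l:par}
There are rational quadratic polynomials $f_e$, one for each edge, such that:
\begin{itemize}
\item[(a)] the leading coefficient is $-\kappa_e$ with $1<\kappa_e<8$, the linear coefficient is at most 8 in absolute value, and $1\le f_e(t)=O(k^2)$ for $|t|\le3$;
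\item[(b)] if $e\prec e'$ and $v$ is an end of $e'$, then $f_e(t_v)\le f_{e'}(t_v)-M^{-2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\xi$ and $\xi'$ be the centres of the two sites of $e$. Put $\mu=\xi+\xi'\in(-1,1)$ and $\nu=\xi\xi'\in(-4,-1]$. Note that $\mu$ depends only on $\pi_e$. Define $g_e(t)=(t-\xi)^2(t-\xi')^2$ and
\begin{align*}
 f_e(t)&=t^4-2\mu t^3-9t^2-g_e(t)+\lambda_eM^{-2}+300k\pi_e\\
 &=-(9+\mu^2+2\nu)t^2+2\mu\nu t-\nu^2+\lambda_eM^{-2}+300k\pi_e .
\end{align*}
For $|t|\le3$, the first three terms of the second line total at most 112 in absolute value. Also $0<\lambda_eM^{-2}\le15k$. This proves (a), and it proves (b) when $\pi_e<\pi_{e'}$. If $\pi_e=\pi_{e'}$, then
\[
 f_{e'}-f_e=g_e-g_{e'}+(\lambda_{e'}-\lambda_e)M^{-2},
\]
and the two edges share both sites or neither. In the first case $g_e=g_{e'}$ and $\lambda_{e'}>\lambda_e$. In the second case $\lambda_{e'}\ge\lambda_e$, while $g_e(t_v)\ge(0.99/M)^2\cdot1.99^2\ge3M^{-2}$ and $g_{e'}(t_v)\le(0.01/M)^2\cdot25\le M^{-2}$. \qed
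\end{proof}

\noindent\textbf{Edge drones.}
Put
\[
 \zeta=k^{-4}M^{-3},\qquad \eta=\frac{\zeta^2}{20M^2},\qquad \eps=\frac{\eta}{100},\qquad
 \ell(e,v)=\zeta^2f_e(t_v).
\]
Up to a translation, the barrier is $[-3\zeta,3\zeta]$. Write $\zeta^2f_e(X/\zeta)=h_e-\kappa_e(X-x_e)^2$. Then $|x_e|\le4\zeta$ and $0<h_e=O(k^2\zeta^2)$. For each edge $e$, place two drones at $(x_e,1/\kappa_e)$. The \emph{short} one has range $2/\kappa_e+h_e$, and the range of the \emph{long} one is larger by $\omega_e\eta$. Both ranges are below 3. By Taylor's formula, the slack of the short drone on the barrier is
\[
 \sigma_e(X)=\zeta^2f_e(X/\zeta)+O(\zeta^4).
\]
Let $\Delta=O(k^2\zeta^2)$ be the least multiple of $10\eta$ above $\max_eh_e+3\eta$. Even in a $(1+\eps)$-cover, the segment of an edge drone is shorter than $\Delta$. For any edge $e$, any vertex $v$ and any segment $I$ lying within $10\Delta$ of $\zeta t_v$,
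\begin{equation}\label{e:len}
 |\sigma_e(I)-\ell(e,v)|=O(\zeta^4+\zeta\Delta)=O\bigl(\eta/(k^2M)\bigr)\le0.05\eta .
\end{equation}

\medskip\noindent\textbf{Vertex gadgets.}
The gadget of $v$ is a part of the barrier that begins at $\zeta t_v$. It has a \emph{slot} of length $\ell(e,v)$ for each edge $e$ incident with $v$, except that the length of the last slot is changed by $(b_v-0.5)\eta$. Consecutive slots are separated by \emph{bars} of length $\Delta$. Cut each bar into pieces of length $10\eta$, and place a drone of range $20\eta$ on the barrier at the midpoint of each piece. These drones can cover any translate of their bar by at most $5\eta$.

A gadget is at most $5\Delta$ long. The points $\zeta t_v$ are at least $k^3\zeta^2/500>10\Delta$ apart. The maximal parts of the barrier outside the gadgets are \emph{walls}. At the midpoint of each wall, place two drones whose range equals the length of the wall. Together they cover it.

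The instance has size polynomial in $n_0$. All ranges lie between $20\eta$ and 3, so $\rho\le1/\eps$.

\begin{lemma}\label{l:equiv}
If the demands can be met, there is a cover. If there is a $(1+\eps)$-cover, the demands can be met.
\end{lemma}
\begin{proof}
Send the long drone of each edge to the vertex that receives the edge, and the short drone to the other end. By (\ref{e:len}), near the gadget of $v$ they can cover lengths $\ell(e,v)+(\omega_e-0.1)\eta$ and $\ell(e,v)-0.1\eta$, respectively. Lay these segments and the bars one after another from $\zeta t_v$. Each bar moves by at most $4\eta$. The vertex receives weight at least $b_v$ and has at most three edges, so the last segment passes the end of the gadget. This gives a cover.

Now take a $(1+\eps)$-cover. The \emph{core} of a slot is what remains after removing $6\eta$ at both ends. Its length is at least $\ell(e,v)-12.5\eta>0$. A bar drone reaches at most $5\eta+10\eta\eps$ beyond its bar, and a wall drone at most $3\zeta\eps$ beyond its wall. So only edge drones reach the cores. The cores are more than $\Delta$ apart, and there are as many cores as edge drones. Hence every edge drone covers one whole core and meets no other.

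By (\ref{e:len}) and $3\eps=0.03\eta$, the short drone of $e$ covers at most $\ell(e,v)+0.1\eta$ at the gadget of $v$. For the long drone the bound is larger by $\omega_e\eta$. Suppose that $e\prec e'$ and that $v$ is an end of $e'$. By Lemma~\ref{l:par}(b), $\ell(e,v)\le\ell(e',v)-20\eta$. So neither drone of $e$ can cover a core of $e'$. By induction from the last edge to the first, the two cores of each edge are covered by its own two drones.

Give each edge to the vertex served by its long drone, and let $\omega(v)$ be the weight that $v$ receives. The gadget of $v$ is met only by the drones that cover its cores, by its own bar drones, and by the drones of the adjacent walls. The latter two groups cover at most the length of its bars plus $2\eps\Delta+6\zeta\eps<0.1\eta$. Comparing lengths gives $\omega(v)+0.3+0.1\ge b_v-0.5$. Since both are integers, $\omega(v)\ge b_v$. \qed
\end{proof}

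\begin{proof}[of Theorem~\ref{t3}]
We have $1/\eps=2000k^8M^8$. Hence $\log(1/\eps)=\Theta(k)$ and $\eps^{-3/8}=\Theta(k^3M^3)=\Theta(k^3n_0)$. By Lemma~\ref{l:equiv}, an algorithm with the stated running time would solve the orientation problem in time $2^{o(n_0)}$, contrary to ETH. \qed
\end{proof}

\section{Conclusion}
With a bound only on the total number of identical drones, an optimal cover can be taken to preserve order \cite{ErShad25}. With a bound at each depot, even the existence of a cover is strongly NP-hard to decide. Nevertheless, after rounding, an optimal cover has a recursive decomposition in which each cut carries little information. This yields a nearly optimal cover with the available drones, at the price of a factor $1+\eps$ in range. For ranges within a factor $1/\eps$ of each other, the dependence of the running time on $\eps$ is $2^{\eps^{-3/8+o(1)}}$, and under ETH this is best possible.

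Two questions remain open. The first is the best exponent for identical drones, which may be smaller than $3/8$, since Theorem~\ref{t3} uses different ranges. The second is whether the dependence on $\rho$ can be removed from Theorem~\ref{t1}.

\end{document}
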